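\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareRobustCommand{\rlm}{\texttt{rlm\_\allowbreak dpl1\_\allowbreak extreme\_\allowbreak 3a}}
\DeclareRobustCommand{\drlm}{\texttt{drlm\_\allowbreak backward\_\allowbreak 3\_\allowbreak slope}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Extremality without the Interval Lemma]{Extremality proofs without the Interval Lemma\\
for the Gomory--Johnson\\ infinite group problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of K\"oppe and Zhou's theorem that a
discontinuous function of Richard, Li, and Miller is extreme for the infinite
group problem whenever $0<f<\frac13$. A few tight solutions show that the
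supremum norm of a perturbation is at most $\frac34$ of itself. The same method
applies to the backward 3-slope function with real parameters.
\end{abstract}

\maketitle

\section{Introduction}

In 1972, Gomory and Johnson \cite{GJ1,GJ2} showed how to obtain cutting planes
for general integer programs from a relaxation with infinitely many variables,
the infinite group problem. Its one-row version, for a fixed $f\in(0,1)$,
concerns the finitely supported functions $y\colon\R\to\Z_+$ with
$\sum_r r\,y(r)\in f+\Z$. We record such a function by listing each number~$r$
exactly $y(r)$ times. Thus a \emph{solution} is a finite list
$(x_1,\dots,x_n)$ of real numbers with
\[
  x_1+\dots+x_n\equiv f \pmod 1 .
\]

A function $\pi\colon\R\to\R_+$ is \emph{valid} if
$\pi(x_1)+\dots+\pi(x_n)\ge1$ for every solution.\footnote{Nonnegativity is the
usual convention \cite[section~2.1.3]{BHK}. Without it no function would be
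extreme, since one could add or subtract any additive function that vanishes at
$1$ and at~$f$.} The solutions attaining equality are \emph{tight} for~$\pi$. A
valid function $\pi$ is \emph{extreme} if $\pi=\frac12(\pi^1+\pi^2)$ with
$\pi^1,\pi^2$ valid forces $\pi^1=\pi^2=\pi$. It is a \emph{facet} \cite{GJ3} if
no other valid function is tight on all the tight solutions of~$\pi$. Facets are
extreme, because two sums that are at least~$1$ and have average~$1$ both
equal~$1$. Further background can be found in the survey~\cite{BHK}.

\medbreak

The purpose of this note is to simplify the proof of K\"oppe and Zhou's theorem
\cite[Theorem~2.1]{KZ} that the function \rlm\ is extreme.\footnote{Names in
typewriter font are those of the Electronic Compendium \cite{KZ}.} Their proof,
the only one we know of, takes the usual route. The function is known to be
minimal (pointwise, among valid functions) from the theory of approximate
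lifting~\cite{RLM}. The functions $\pi^1,\pi^2$ inherit its minimality, its
additivity relations, and its points of continuity \cite[Lemma~2.11]{BHK}. A
version of the Interval Lemma \cite[Theorem~4.3]{BHK} then shows that they are
piecewise linear. Finally, Gomory and Johnson's characterization of minimal
functions and a linear system in one-sided limits determine their slopes and
jumps.

The proof in section~\ref{s:rlm} needs none of these results. Validity follows by
counting the large entries of a solution. For extremality, we do not determine
the shape of a perturbation $\bar\pi=\pi^1-\pi$; we only estimate its size
$M=\sup|\bar\pi|$. If a tight solution consists of $j$ copies of~$x$ and one more
entry, then $|\bar\pi(x)|\le M/j$. We use this with $j=2$ and $j=4$. Up to
symmetry, each remaining point forms a tight solution with one point of each
kind. Hence $M\le\frac12M+\frac14M$, and $M=0$.

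The ingredients have precedents. Arguing from tight solutions is the standard
way of identifying facets of polyhedra, and our tight solutions with three
entries encode the additive faces $F_1$ and $F_2$ of \cite[section~2]{KZ}.
Comparing a solution of a functional equation with its own supremum is also
classical. It is how one sees that a bounded additive function on~$\R$ is zero,
and it underlies the Herglotz trick~\cite{AZ} and Paneah's maximum principle for
Cauchy-type equations~\cite{Paneah}. What we add is a choice of tight solutions
for which this comparison alone proves the theorem.

In section~\ref{s:drlm} we treat the other theorem of \cite{KZ}, on the function
\drlm, in the same way.

\section{Extremality of Richard et al.'s function
\texorpdfstring{\rlm}{rlm\_dpl1\_extreme\_3a}}
\label{s:rlm}

The function below is one of the $\mathrm{DPL}_1$-extreme functions of Richard,
Li, and Miller \cite[Theorem~28]{RLM}. These are extreme within a
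finite-dimensional family of functions with fixed breakpoints. K\"oppe and Zhou
proved that it is extreme among all valid functions. We obtain the facet property
at no extra cost; for discontinuous functions this is in general stronger than
extremality \cite[Theorem~6.1]{KZfacets}.

\begin{theorem}[{cf.\ \cite[Theorem~2.1]{KZ}}]\label{thm:rlm}
Let $0<f<\frac13$ and $b=\frac{1+f}{2}$. The function $\pi$ of period~$1$ given by
\[
  \pi(x)=
  \begin{cases}
    x/f & \text{if } 0\le x\le f,\\
    2x/(1+2f) & \text{if } f<x<b,\\
    1/2 & \text{if } x=b,\\
    (2x-1)/(1+2f) & \text{if } b<x<1
  \end{cases}
\]
is a facet, and hence is extreme.
\end{theorem}

\begin{proof}
\emph{Validity.} Take a solution and reduce its entries to $[0,1)$. Their sum is
$k+f$ for an integer $k\ge0$. If $k=0$, all entries lie in $[0,f]$ and
$\sum\pi(x_i)=1$. So let $k\ge1$, and let $m$ be the number of entries in
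$[b,1)$. Since $(1+2f)\pi(x)$ is at least $2x$ on $[0,b)$ and at least $2x-1$ on
$[b,1)$,
\begin{equation}\label{eq:count}
  \sum_i\pi(x_i)\ \ge\ \frac{2k-m+2f}{1+2f},
\end{equation}
with equality if all entries lie in $(f,b)\cup(b,1)$. This settles the case
$m\le 2k-1$. If $m\ge2k$, then $k+f\ge mb\ge 2kb=k+kf\ge k+f$. Equality holds
throughout, so at least two entries equal~$b$, and again $\sum\pi(x_i)\ge1$.

\smallskip
\emph{Tight solutions.} The same computation shows that the following are tight:
\begin{enumerate}[(T1)]
\item every list in $[0,f]$ with sum $f$;
\item every list of $2k-1$ entries in $(b,1)$ with sum $k+f$;
\item every solution with two entries.
\end{enumerate}
For (T3), note that a reduced pair is of type (T1), or is $(b,b)$, or has one
entry in $(f,b)$ and one in $(b,1)$, in which case $k=m=1$ in~\eqref{eq:count}.

\smallskip
\emph{Perturbations.} Let $\pi'$ be a valid function that is tight on all the
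tight solutions of~$\pi$, and put $\bar\pi=\pi'-\pi$. Then
\begin{equation}\label{eq:zero}
  \bar\pi(x_1)+\dots+\bar\pi(x_n)=0
  \quad\text{for every tight solution of $\pi$.}
\end{equation}
By (T3) and nonnegativity, $\pi$ and $\pi'$ take values in $[0,1]$, so
$M=\sup_\R|\bar\pi|$ is finite. Also by (T3), $\bar\pi(x)=-\bar\pi(x')$ whenever
$x+x'\equiv f\pmod 1$. Thus $|\bar\pi|$ has period~$1$ and is invariant under
$x\mapsto f-x$.

\smallskip
\emph{The estimate.} By these symmetries, it suffices to bound $|\bar\pi|$ on
$[0,\frac f2]\cup[b,1)$. Let $c=\frac{1+b}{2}$, and note that $2+f=1+2b$. We
apply~\eqref{eq:zero} in three steps.
\begin{enumerate}[(i)]
\item The solutions $(x,x,f-2x)$ for $x\in[0,\frac f2]$, the solution $(b,b)$,
  and the solutions $(x,x,1+2b-2x)$ for $x\in(b,c)$ are tight by (T1), (T3), and
  (T2), respectively. Hence
  \[ |\bar\pi|\le\tfrac12M \quad\text{on } [0,\tfrac f2]\cup[b,c). \]
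\item Since $f<\frac13$, we have $b<1-f$. So for all small $\epsilon>0$, four
  copies of $b+\epsilon$ and one copy of $1-f-4\epsilon$ form a list in $(b,1)$.
  Its sum is $3+f$, so it is tight by (T2). Hence
  \[ |\bar\pi(b+\epsilon)|\le\tfrac14M. \]
\item Let $x\in[c,1)$. Then $1+b-x\in(b,c]$, so $z=1+b-x-\epsilon$ lies in
  $(b,c)$ for small $\epsilon>0$. The list $(x,z,b+\epsilon)$ has sum $2+f$ and is
  tight by (T2). By (i) and (ii),
  \[ |\bar\pi(x)|\le|\bar\pi(z)|+|\bar\pi(b+\epsilon)|\le\tfrac34M. \]
\end{enumerate}
Therefore $M\le\frac34M$, which gives $M=0$ and $\pi'=\pi$.
\end{proof}

\begin{remark}
The hypothesis $f<\frac13$ is used only in step~(ii). It is equivalent to
$5b<3+f$, which is the condition for a solution of type (T2) with five entries to
exist. That solution takes the place of the limit relation at a corner of the
face~$F_3$ in \cite[section~2]{KZ}.
\end{remark}

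\section{A proof of the extremality of
\texorpdfstring{\drlm}{drlm\_backward\_3\_slope} by the same method}
\label{s:drlm}

Dey, Richard, Li, and Miller \cite{DRLM} introduced the next function and proved
its extremality for rational parameters by way of finite group problems. K\"oppe
and Zhou extended the result to real parameters using the Interval Lemma
\cite[Theorem~4.1]{KZ}, and later checked it by computer~\cite{KZauto}. Since the
function is continuous and piecewise linear, extremality and the facet property
are known to be equivalent for it \cite[Theorem~1.2]{KZfacets}. We describe it on
a shifted period, which shortens the formulas.

\begin{theorem}[{\cite{DRLM,KZ}}]\label{thm:drlm}
Let $0<f<b\le\frac{1+f}{4}$, and put $d=b-f$ and $s=\frac{1-d}{(1+f)d}$. The
function $\pi$ of period~$1$ given by
\[
  \pi(x)=
  \begin{cases}
    -sx & \text{if } -d\le x\le 0,\\
    x/f & \text{if } 0\le x\le f,\\
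    1-s(x-f) & \text{if } f\le x\le b,\\
    x/(1+f) & \text{if } b\le x\le 1-d
  \end{cases}
\]
is a facet, and hence is extreme.
\end{theorem}

\begin{proof}
\emph{Validity.} Write $x^+=\max\{x,0\}$. On $[-d,1-d]$ we have
\[
  \pi(x)\ge\frac{x}{1+f}
  \qquad\text{and}\qquad
  \pi(x)+sx\ge(1+sf)\min\{1,x^+/f\}.
\]
The first inequality is checked at the breakpoints. The second is an equality on
$[-d,b]$, and beyond~$b$ its left side increases while its right side is
constant. Take a solution with entries in $[-d,1-d]$ and sum $k+f$, where
$k\in\Z$, and let $S=\sum\pi(x_i)$. If $k\ge1$, the first inequality gives
$S\ge1$. If $k=0$, then $\sum x_i^+\ge f$, and the second gives $S+sf\ge1+sf$. If
$k\le-1$, the second gives
$S\ge s(1-f)=\frac{1-d}{d}\cdot\frac{1-f}{1+f}>\frac32$, because the hypothesis
implies $f<\frac13$ and $d<\frac14$.

\smallskip
\emph{Tight solutions.} Put $t=\frac{1+f}{4}$, so that $b\le t$ and $1-d=4t-b$.
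By the definition of~$\pi$, the following are tight: lists in $[0,f]$ with
sum~$f$; lists with sum~$f$ that have one entry in $[f,b]$ and all others in
$[-d,0]$; and lists in $[b,4t-b]$ with sum~$4t$. Modulo~$1$, these include all
solutions with two entries.

\smallskip
\emph{The estimate.} The paragraph on perturbations in the proof of
Theorem~\ref{thm:rlm} therefore applies unchanged. With $\bar\pi$ and $M$ as
there, it suffices to bound $|\bar\pi|$ on $[-d,\frac f2]\cup[b,2t]$. Each list
below is of one of the three tight types.
\begin{enumerate}[(i)]
\item The lists $(x,x,f-2x)$ for $x\in[-\frac d2,\frac f2]$ and $(x,x,4t-2x)$ for
  $x\in[b,\frac32t]$ give $|\bar\pi|\le\frac12M$ on these two intervals.
\item The lists $(t,t,t,t)$ and $(b,b,b,4t-3b)$ give $\bar\pi(t)=0$ and
  $|\bar\pi(b)|\le\frac13M$.
\item For $x\in[\frac32t,2t]$, the list $(x,3t-x,t)$ now gives
  $|\bar\pi(x)|\le\frac12M$. For $x\in[-d,-\frac d2]$, the list $(x,-d-x,b)$ gives
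  $|\bar\pi(x)|\le\frac12M+\frac13M$.
\end{enumerate}
Therefore $M\le\frac56M$, and $M=0$.
\end{proof}

\end{document}
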